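# On Separable Losses, and $\ell_\infty$ Bounds Without Fixed Point Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the deterministic $\ell_\infty$ bounds of Prasad, Niculescu-Mizil and Ravikumar for $M$-estimators with locally separable losses. In place of Brouwer's theorem, we minimize the objective over a cube and show with one inner product that the minimizer is stationary. The same argument handles low and high dimensions, with the original constants in the error bounds. We obtain their low dimensional theorem exactly as stated. Their high dimensional theorem is false as printed, because it omits a remainder condition that its proof uses. We give a counterexample in two variables, and prove the full conclusion under a weaker form of the omitted condition.

## 1 Introduction

Consider estimating a parameter $\theta^*\in\mathbb R^p$ by minimizing a convex empirical loss, possibly with an $\ell_1$ penalty. For a quadratic loss the optimality conditions are linear, and a bound on each coordinate of the error follows by inverting the Hessian. Prasad et al. [8] extend such bounds to *locally separable* losses, whose gradients are nearly linear in the $\ell_\infty$ norm on a cube around $\theta^*$. The difficulty is that separability says nothing about the estimator until the estimator is known to lie in that cube. Following Ravikumar et al. [9], they construct a map of the cube into itself, apply Brouwer's theorem, and then identify the fixed point with the estimator.

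To see why less is needed, consider instead a minimizer of the objective *over the cube*. Separability applies to this point by construction. If it were not stationary, a Newton step computed with the Hessian at $\theta^*$ would be a descent direction. Separability keeps that step inside the cube, which contradicts minimality. The only existence theorem used is that a continuous function attains its minimum on a compact set.

This proves Theorem 1 of [8] as stated. Under the printed hypotheses of their main result, Theorem 2, it proves the claimed bound for the estimator restricted to the true support. Passing to the unrestricted estimator requires a remainder that is small relative to the irrepresentability margin $\psi$. This is assumed in Lemma 8 of their supplement, but it does not follow from the hypotheses of the theorem, and we show that both conclusions can fail without it. The printed statement therefore cannot be proved. It becomes true when the separability constant $\beta$ in its hypothesis is replaced by $\psi\beta/3$, and a factor of order $\psi$ is necessary.

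## 2 Background and Setup

Let $\mathcal L:\mathbb R^p\to\mathbb R$ be a convex, twice differentiable empirical loss. Our results are deterministic, so we drop the sample size from the notation. For $\lambda\ge0$, the objective is
$$f(\theta)=\mathcal L(\theta)+\lambda\|\theta\|_1 .$$
Write $g=\nabla\mathcal L(\theta^*)$ and $H=\nabla^2\mathcal L(\theta^*)$, and define the remainder $R$ by
$$\nabla\mathcal L(\theta^*+\Delta)=g+H\Delta+R(\Delta).\tag{1}$$
For a matrix, $\|\cdot\|_\infty$ is the $\ell_\infty/\ell_\infty$ operator norm. The subdifferential $\partial|t|$ is $\{\operatorname{sign}t\}$ for $t\ne0$ and $[-1,1]$ for $t=0$.

We treat both regimes with a nonempty index set $S$. In low dimensions $S=\{1,\dots,p\}$ and $\lambda=0$. In high dimensions $S$ is the support of $\theta^*$ and $\lambda>0$. Let $\mathcal M(S)=\{\theta:\theta_{S^c}=0\}$. The block $H_{SS}$ will always be positive definite, and we set
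$$\kappa=\|H_{SS}^{-1}\|_\infty,\qquad \varepsilon=\|g\|_\infty+\lambda,\qquad r=2\kappa\varepsilon .$$

**Outline.** Section 3 recalls separability and states the two bounds. Section 4 shows that the correction in high dimensions is needed, and discusses earlier work. Appendices A–C contain the complete proofs, which rely on none of the cited papers.

## 3 Separability

**Definition 1** ([8]). *Let $\alpha>1$ and $\beta,\gamma\in(0,\infty]$. The loss is $(\alpha,\beta,\gamma)$ locally separable over $\mathcal M(S)$ if*
$$\|R(\Delta)\|_\infty\le\frac1\beta\|\Delta\|_\infty^\alpha\qquad\text{for all }\Delta\in\mathcal M(S)\text{ with }\|\Delta\|_\infty\le\gamma .$$

Separability over $\mathbb R^p$ implies separability over every $\mathcal M(S)$. For $\eta\in(0,1]$, consider the smallness condition
$$\varepsilon\le\min\left\{\frac{\gamma}{2\kappa},\ \Big(\frac1{2\kappa}\Big)^{\frac{\alpha}{\alpha-1}}(\eta\beta)^{\frac1{\alpha-1}}\right\}.\tag{$C_\eta$}$$
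Both theorems of [8] assume $(C_1)$, which is the weakest of these conditions. Rearranging $(C_\eta)$ gives $r\le\gamma$ and $r^\alpha/\beta\le\eta\varepsilon$. For a separable loss it therefore yields
$$\|R(\Delta)\|_\infty\le\eta\varepsilon\qquad\text{for all }\Delta\in\mathcal M(S)\text{ with }\|\Delta\|_\infty\le r.\tag{2}$$
We use separability only through (2).

### 3.1 Low Dimensional Regime

Here $\lambda=0$ and $S=\{1,\dots,p\}$. The following is Theorem 1 of [8].

**Theorem 1.** *Suppose that $\mathcal L$ is strongly convex and $(\alpha,\beta,\gamma)$ locally separable over $\mathbb R^p$, and that $(C_1)$ holds. Then its minimizer $\widehat\theta$ satisfies*
$$\|\widehat\theta-\theta^*\|_\infty\le2\kappa\|g\|_\infty .$$

*Proof sketch.* Let $\theta^*+\Delta$ minimize $\mathcal L$ over the cube $\|\Delta\|_\infty\le r$, and let $v$ be the gradient there. Minimality gives $\langle v,\Delta\rangle=-r\|v\|_1$, while (1) and (2) give $\|H^{-1}v-\Delta\|_\infty\le r$. Hence $\langle v,H^{-1}v\rangle\le0$, which forces $v=0$. Appendix A writes this out with the penalty included. $\square$

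### 3.2 High Dimensional Regime

Now $\lambda>0$ and $S$ is the support of $\theta^*$. We use the three assumptions of [8].

- **(A1) Positive definite restricted Hessian.** $H_{SS}\succ0$.
- **(A2) Irrepresentability.** $\|H_{S^cS}H_{SS}^{-1}\|_\infty\le1-\psi$ for some $\psi\in(0,1]$.
- **(A3) Unique restricted minimizer.** $f$ has exactly one minimizer $\tilde\theta$ over $\mathcal M(S)$.

**Theorem 2.** *Suppose that $\mathcal L$ is $(\alpha,\beta,\gamma)$ locally separable over $\mathcal M(S)$, that (A1)–(A3) and $(C_1)$ hold, and that $\|g\|_\infty\le\psi\lambda/8$.*

*(a) The restricted minimizer satisfies $\|\tilde\theta-\theta^*\|_\infty\le2\kappa(\|g\|_\infty+\lambda)$.*

*(b) Suppose also that*
$$\|R(\tilde\theta-\theta^*)\|_\infty\le3\psi\lambda/8,\tag{3}$$
*which is automatic under $(C_{\psi/3})$. Then $f$ has a unique minimizer $\widehat\theta$ over $\mathbb R^p$, and*
$$\operatorname{support}(\widehat\theta)\subseteq\operatorname{support}(\theta^*),\qquad\|\widehat\theta-\theta^*\|_\infty\le2\kappa(\|g\|_\infty+\lambda).$$

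*Proof sketch.* Part (a) is the argument for Theorem 1, with $v$ the smallest subgradient of $f$ on $\mathcal M(S)$. For part (b), conditions (A2) and (3) make the partial derivatives of $\mathcal L$ at $\tilde\theta$ smaller than $\lambda$ in absolute value on $S^c$. Every point outside $\mathcal M(S)$ then has a larger objective value than $\tilde\theta$. The details are in Appendix B. $\square$

**Discussion.** Theorem 2 of [8] asserts the conclusion of (b) without (3). Its proof invokes their Lemma 8, which requires the remainder to be at most $\psi\lambda/8$.¹ Condition (3) allows three times as much, so part (b) covers every case in which their argument applies. When $\alpha=2$ and $\varepsilon$ is proportional to $\sqrt{\log p/n}$, passing from $(C_1)$ to $(C_{\psi/3})$ multiplies the required sample size by at most $9/\psi^2$. For fixed $\psi$, the correction changes neither the rate nor the order of the sample complexity.

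The original proof constructs a fixed point map in each regime, appeals to Brouwer's theorem, argues that the fixed point is unique, and draws on earlier lemmas for uniqueness of the penalized estimator. Here the first three steps are replaced by inequality (5), and the last by inequality (6).

## 4 Necessity of the Correction

**Proposition 3.** *For every $\psi\in(0,1/500]$ there are a convex $C^2$ loss on $\mathbb R^2$, a parameter $\theta^*$ and a penalty $\lambda>0$ such that:*

- *the loss is $(2,\beta,\infty)$ locally separable over $\mathbb R^2$ for some $\beta>0$, and $g=0$;*
- *(A1)–(A3) and $(C_{500\psi})$ hold, and hence so does $(C_1)$;*
- *the unique minimizer of $f$ violates both the support inclusion and the error bound of Theorem 2(b).*

The example is given in Appendix C. It satisfies every printed hypothesis of [8, Theorem 2]. It also shows that the factor $\psi/3$ in Theorem 2(b) is optimal up to an absolute constant.

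**Related Work.** The fixed point argument of [8] follows Lemma 6 of Ravikumar et al. [9] on the graphical lasso. Brouwer's theorem also supplies entrywise bounds in [3] and, recently, in [1], while Fan and Lv [2] use the equivalent theorem of Miranda. Other approaches work under different hypotheses. Kuchibhotla [4] uses Banach's theorem, which requires control of the Hessian throughout a ball, and Definition 1 does not provide this. Li et al. [6] use convexity to localize the estimator in $\ell_2$, at the cost of a factor $\sqrt{|S|}$ in the radius. Their upper bound on $\lambda$ does contain the irrepresentability margin, in agreement with Proposition 3.

Showing that a minimizer over a ball is stationary is a classical device, usually carried out by comparing values at the center and on the boundary of a Euclidean ball (see, e.g., [5, Chapter 6]). The idea closest to ours is Moameni's variational principle for elliptic equations [7, Theorem 1.2]. For differentiable $\Phi$ and convex differentiable $\Psi$, it says that a critical point $u$ of $\Psi-\Phi$ relative to a closed convex set $K$ is a true critical point if $D\Psi(u')=D\Phi(u)$ for some $u'\in K$. Our unpenalized argument is an instance of that principle with $\Psi$ quadratic, where its proof reduces to one inner product. Our contribution is to use this mechanism for $\ell_\infty$ estimation bounds, in a form that admits the nonsmooth penalty. The step from (a) to (b) is Wainwright's primal-dual witness calculation [10], also used in [6, 8, 9].

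## Footnotes

¹ The statement of that lemma prints $\alpha\lambda_n/8$. Its proof uses $\psi\lambda_n/8$.

## References

[1] B. Arenaza, I. Samengo and S. Risau-Gusman. A partial correlation spike-and-slab estimator for sparse Gaussian graphical models. arXiv:2611.41577, 2026.

[2] J. Fan and J. Lv. Nonconcave penalized likelihood with NP-dimensionality. *IEEE Transactions on Information Theory*, 57, 2011. arXiv:0910.1119.

[3] J. Fan, L. Xue and H. Zou. Strong oracle optimality of folded concave penalized estimation. *Annals of Statistics*, 42, 2014. arXiv:1210.5992.

[4] A. K. Kuchibhotla. Deterministic inequalities for smooth M-estimators. arXiv:1809.05172, 2018.

[5] E. L. Lehmann and G. Casella. *Theory of Point Estimation*, second edition. Springer, 1998.

[6] Y.-H. Li, J. Scarlett, P. Ravikumar and V. Cevher. Sparsistency of $\ell_1$-regularized $M$-estimators. *AISTATS*, 2015. arXiv:1410.7605.

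[7] A. Moameni. A variational principle for problems with a hint of convexity. arXiv:1705.08348, 2017.

[8] A. Prasad, A. Niculescu-Mizil and P. Ravikumar. On separability of loss functions, and revisiting discriminative vs generative models. *Advances in Neural Information Processing Systems 30*, 2017.

[9] P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5, 2011. arXiv:0811.3628.

[10] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55, 2009.

## A Proof of Theorem 1

One lemma serves both regimes.

**Lemma 4.** *Suppose that $H_{SS}\succ0$ and that (2) holds with $\eta=1$. Then there is a point $\theta\in\mathcal M(S)$ with $\|\theta-\theta^*\|_\infty\le r$ such that*
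$$\nabla_S\mathcal L(\theta)+\lambda z=0\qquad\text{for some }z\in\mathbb R^S\text{ with }z_j\in\partial|\theta_j|\text{ for all }j\in S.\tag{4}$$
*By convexity, this point minimizes $f$ over $\mathcal M(S)$.*

*Proof.* Let $\theta=\theta^*+\Delta$ minimize $f$ over the compact cube $\{\theta\in\mathcal M(S):\|\theta-\theta^*\|_\infty\le r\}$. For $j\in S$, the left and right partial derivatives of $f$ at $\theta$ are the endpoints of the interval $\nabla_j\mathcal L(\theta)+\lambda\,\partial|\theta_j|$. Let $v_j=\nabla_j\mathcal L(\theta)+\lambda z_j$ be the point of this interval nearest to zero.

If $v_j>0$, the whole interval is positive, so lowering $\theta_j$ slightly lowers $f$. Minimality then forces $\Delta_j=-r$. Likewise $v_j<0$ forces $\Delta_j=r$. Thus $\langle v,\Delta_S\rangle=-r\|v\|_1$.

By (1), $v=H_{SS}\Delta_S+w$ with $w=g_S+\lambda z+R(\Delta)_S$. By (2), $\|w\|_\infty\le2\varepsilon$. Therefore
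$$\langle v,H_{SS}^{-1}v\rangle=\langle v,\Delta_S\rangle+\langle v,H_{SS}^{-1}w\rangle\le-r\|v\|_1+2\kappa\varepsilon\|v\|_1=0.\tag{5}$$
Since $H_{SS}^{-1}\succ0$, we get $v=0$, which is (4). $\square$

*Proof of Theorem 1.* Strong convexity gives $H\succ0$ and uniqueness of the minimizer. Apply Lemma 4 with $S=\{1,\dots,p\}$ and $\lambda=0$. $\square$

## B Proof of Theorem 2

*Proof.* (a) By (A3), the point given by Lemma 4 is $\tilde\theta$.

(b) Let $\Delta=\tilde\theta-\theta^*$. Under $(C_{\psi/3})$, part (a) and (2) give $\|R(\Delta)\|_\infty\le\frac\psi3\varepsilon\le\frac\psi3\cdot\frac98\lambda$, which is (3).

Now assume (3) and put $e=g+R(\Delta)$, so that $\|e\|_\infty\le\psi\lambda/2$. By (1) and (4), $\Delta_S=-H_{SS}^{-1}(e_S+\lambda z)$. Substituting into the rows of (1) indexed by $S^c$, and using (A2),
$$
\begin{aligned}
\|\nabla_{S^c}\mathcal L(\tilde\theta)\|_\infty
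&=\|e_{S^c}-H_{S^cS}H_{SS}^{-1}(e_S+\lambda z)\|_\infty\\
&\le\frac{\psi\lambda}2+(1-\psi)\Big(1+\frac\psi2\Big)\lambda=\Big(1-\frac{\psi^2}2\Big)\lambda .
\end{aligned}
$$
For any $\theta\in\mathbb R^p$, convexity gives
$$\mathcal L(\theta)\ge\mathcal L(\tilde\theta)+\langle\nabla\mathcal L(\tilde\theta),\theta-\tilde\theta\rangle,\qquad\|\theta_S\|_1\ge\|\tilde\theta_S\|_1+\langle z,\theta_S-\tilde\theta_S\rangle .$$
Add $\lambda$ times the second inequality to the first. The linear terms on $S$ cancel by (4), so
$$f(\theta)-f(\tilde\theta)\ge\langle\nabla_{S^c}\mathcal L(\tilde\theta),\theta_{S^c}\rangle+\lambda\|\theta_{S^c}\|_1\ge\frac{\psi^2\lambda}{2}\|\theta_{S^c}\|_1 .\tag{6}$$
Hence $\tilde\theta$ minimizes $f$ over $\mathbb R^p$, and every minimizer lies in $\mathcal M(S)$. By (A3), $\widehat\theta=\tilde\theta$ is the only one, and part (a) gives the error bound. $\square$

## C Proof of Proposition 3

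*Proof.* Take $\theta^*=(4,0)$, so that $S=\{1\}$. For $\Delta=(x,y)$, put $u=x+(1-\psi)y$ and $t=4x+5y$, and define
$$\mathcal L(\theta^*+\Delta)=\frac{u^2}2+\frac c3|t|^3,\qquad c=\frac{\psi(1+2\psi)}4,\qquad\lambda=(1+2\psi)(1+4\psi).$$
The linear forms $u$ and $t$ are independent, so $\mathcal L$ is $C^2$, strictly convex and coercive. In particular $f$ has a unique minimizer over every subspace, which gives (A3). The gradient is
$$\nabla\mathcal L(\theta^*+\Delta)=u\,(1,\,1-\psi)+c\,t|t|\,(4,\,5).$$

*The hypotheses hold.* We have $g=0$, and the two terms of the gradient are $H\Delta$ and $R(\Delta)$. Thus $H_{11}=1$ and $H_{21}=1-\psi$, so (A1) and (A2) hold and $\kappa=1$. Since $|t|\le9\|\Delta\|_\infty$, we have $\|R(\Delta)\|_\infty\le405c\|\Delta\|_\infty^2$ on all of $\mathbb R^2$. The loss is therefore $(2,\beta,\infty)$ locally separable with $\beta=1/(405c)$. Condition $(C_\eta)$ reads $4\lambda/\beta\le\eta$, and for $\psi\le1/500$,
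$$4\lambda/\beta=405\,\psi\,(1+2\psi)^2(1+4\psi)\le500\psi\le1 .$$

*The conclusions fail.* At $\theta=(1,2)$ we have $\Delta=(-3,2)$, $u=-(1+2\psi)$ and $t=-2$. Hence
$$\nabla\mathcal L(1,2)=-(1+2\psi)\big[(1,\,1-\psi)+\psi\,(4,\,5)\big]=-\lambda\,(1,1).$$
Both coordinates of $\theta$ are positive, so $\nabla f(1,2)=0$ and $\widehat\theta=(1,2)$. Its support is not contained in $\{1\}$, and
$$\|\widehat\theta-\theta^*\|_\infty=3>2.1>2\lambda=2\kappa(\|g\|_\infty+\lambda).\qquad\square$$
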